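\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\True}{\mathrm{True}}
\newcommand{\False}{\mathrm{False}}

\title{A Pairwise Proof of the Barrier in Bellman-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinon, Jungers and Delvenne showed that a search guided by the Bellman
equation needs at least $2^{K-1}$ attempts on average to solve certain
aggregates of $K$ independent satisfiability problems. We give a simpler proof
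of their theorem, with no induction over the run of the algorithm. Each of the
$2^K-1$ wrong ways to set the first $K$ variables is tried before the right one
with probability at least $1/2$, and linearity of expectation concludes. The
argument also covers Hindsight Experience Replay, and it still gives an
exponential bound when the prior favors the right decisions.
\end{abstract}

\section{Introduction}

A search procedure that learns should get more out of a failed attempt than the
knowledge that this attempt fails. In Reinforcement Learning (RL), the usual
means to this end is the Bellman equation: value estimates that violate it along
the attempt are corrected or discarded, and the remaining ones steer the next
attempt.

\citet{pinon2025barriers} exhibit problems on which this mechanism gains very
little. They merge $K$ independent sub-problems so that the search begins with
one critical binary decision from each. Their main result (Theorem~3.6 of their
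paper) is that, under five assumptions on the problems and the prior, the search
takes at least $2^{K-1}$ attempts in expectation.

Their proof follows the algorithm through time. It shows by induction that,
after $t$ wrong attempts, the right sequence of $K$ decisions is the least
likely member of some set of $2^K-t$ sequences. Each step shrinks this set and
checks that renormalizing the policy preserves the order within it. The
resulting conditional probabilities must then be turned into tail bounds and
summed, a computation left to the reader.

We compare only two sequences, the right one and a fixed wrong one. Until one of
them is tried, the hypotheses that support them do not change at all, so there
is nothing to track.

\paragraph{Related work}
The model, the two theorems and the only earlier proofs of them that we know are
in \citet{pinon2025barriers}.\footnote{Our comparison is with that paper. We
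have not examined the text of the first author's thesis
\citep{pinon2025thesis}.} Two observations that we use also come from there: the
right sequence has the least prior weight, and a failure removes only hypotheses
that support the sequence just tried. We prove both again. Writing an expected
position as a sum of pairwise precedence probabilities is the classical way to
analyze move-to-front lists \citep{mccabe1965,rivest1976}, and we borrow that
idea. Other exponential lower bounds for value-based RL, in which the
environment is unknown to the learner, appear in \citet{sun2019} and
\citet{du2020}. Our proofs invoke no outside result.

\paragraph{Contributions}
The pairwise comparison gives:
\begin{itemize}
  \item A short and complete proof of the main theorem of
  \citet{pinon2025barriers}, and of its counterpart for Hindsight Experience
  Replay (HER). The induction, the shrinking set, the renormalization step and
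  the tail computation all disappear.
  \item The bound $(1+q^{-K})/2$ for priors that get each critical decision
  right with probability at most $q\in[1/2,1)$. The original theorem is the case
  $q=1/2$.
\end{itemize}

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:value}
and~\ref{sec:universal} state the two theorems, and Section~\ref{sec:disc}
comments on the argument. The proofs are in Appendix~\ref{sec:proofs}.
Appendix~\ref{sec:extra} contains the extension and some examples, none of which
the main proofs need.

\section{Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\ldots,n\}$. For a bit string $x$, we write $\abs{x}$ for its
length and $x_{\leq i}$ for its prefix of length $i$. If $I$ is a list of
indices, $x_I$ lists the corresponding bits, and $I\cap[i]$ is the sublist of
indices that are at most $i$. Juxtaposition denotes concatenation, and the
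\emph{children} of $z$ are $z0$ and $z1$.

A \emph{CNF-SAT instance} $p$ on $n$ variables is a set of clauses, each a
disjunction of variables and negated variables. A \emph{candidate} is a string
$x\in\{0,1\}^n$. It is a \emph{solution} if it satisfies every clause.

\section{The Limitation with Value Functions}\label{sec:value}

We recall the setting of \citet{pinon2025barriers} and state their theorem.

\subsection{The Algorithm}

\begin{definition}
A \emph{value function} $v$ assigns a value $v(z;p)\in\{0,1\}$ to each instance
$p$ and each nonempty prefix $z$ of a candidate for $p$. We write $v(z)$ when
$p$ is the instance being solved, and say that $v$ \emph{accepts} $z$ when the
value is $1$. The function is \emph{monotonic} if extending $z$ never increases
its value.
\end{definition}

\begin{definition}
Given a finite family $W$ of value functions, the \emph{policy} $\pi^W$ builds a
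candidate bit by bit. It extends the current string $z$ by the bit $b$ with
probability
\begin{equation}\label{eq:policy}
  \frac{\abs{\{v\in W: v(zb)=1\}}}
       {\abs{\{v\in W: v(z0)=1\}}+\abs{\{v\in W: v(z1)=1\}}},
\end{equation}
or with probability $1/2$ if the denominator vanishes.
\end{definition}

Algorithm~\ref{alg:bellman} samples from this policy and discards the value
functions, or \emph{hypotheses}, that a failed candidate refutes. Its running
time $T\in\{1,2,\ldots,\infty\}$ is the number of candidates it samples.

\begin{algorithm}[ht]
\caption{Search with Bellman elimination \citep{pinon2025barriers}.}
\label{alg:bellman}
\textbf{Inputs:} a finite family $V^0$ of value functions; an instance $p$
\begin{algorithmic}
  \For{$t\gets 0,1,\ldots$}
    \State sample $x\sim\pi^{V^t}$
    \If{$x$ is a solution}
      \State \Return $x$
    \EndIf
    \State $V^{t+1}\gets$ the members $v$ of $V^t$ such that $v(x)=0$ and
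    \State \qquad $v(z)=\max\{v(z0),v(z1)\}$ for every nonempty proper prefix $z$ of $x$
  \EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Counterexamples}

\begin{definition}
Let $I_1,\ldots,I_K$ be lists that partition $[n]$, and let $p_k$ be an instance
on $\abs{I_k}$ variables. The \emph{aggregation} of $p_1,\ldots,p_K$ is the
instance on $n$ variables that contains all their clauses, with the variables of
$p_k$ renamed according to $I_k$.
\end{definition}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $p$ be the aggregation of $p_1,\ldots,p_K$ along lists $I_1,\ldots,I_K$,
where $I_k$ begins with $k$. Let $V,V_1,\ldots,V_K$ be finite families of value
functions. Suppose that:
\begin{enumerate}
  \item $V$ is the product of the $V_k$: it has one member $v$ for each tuple
  $(v_1,\ldots,v_K)\in V_1\times\cdots\times V_K$, and
  $v(x_{\leq i};p)=\prod_{k}v_k(x_{I_k\cap[i]};p_k)$ for all $x\in\{0,1\}^n$ and
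  $i\in[n]$, factors with an empty argument being omitted.
  \item For each $k$, exactly one bit, denoted $y^*_k$, is the first bit of a
  solution of $p_k$.
  \item For each $k$, every member of $V_k$ accepts exactly one of the one-bit
  strings $0$ and $1$ on $p_k$.
  \item For each $k$, the policy $\pi^{V_k}$ on $p_k$ starts with $y^*_k$ with
  probability at most $1/2$.
  \item All members of $V$ are monotonic.
\end{enumerate}
Then Algorithm~\ref{alg:bellman}, run on $p$ from $V^0=V$, satisfies
$\E[T]\geq(2^K+1)/2>2^{K-1}$.
\end{restatable}

The proof is in Appendix~\ref{sec:proofs}, and its idea is as follows. Each
hypothesis makes one guess for the first $K$ bits. An attempt follows the guess
of a random surviving hypothesis, and can eliminate only hypotheses with that
guess. A wrong guess starts with at least as many supporters as the right one,
so it has at least an even chance of being tried earlier.

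\paragraph{Discussion of Assumptions in Theorem~\ref{thm:main}}
These are the five original assumptions, in the same order and in the sense in
which the original proof uses them. The original (2) and (3) say
``either\,\ldots\,or'', which that proof takes to be exclusive. In (1), we
evaluate the $k$th factor on $p_k$, to which its argument belongs.

We also make explicit that hypotheses are counted once per tuple. This matters
only if two tuples have the same product, and merging such tuples would make the
theorem false (Appendix~\ref{sec:extra}). We use this convention only to show
that $y^*=y^*_1\cdots y^*_K$ has the least prior weight, which is exactly the
base case of the original induction. Our proof therefore applies to every way of
counting for which that base case holds.

\paragraph{Interpretation of Theorem~\ref{thm:main}}
The number $(2^K+1)/2$ is the mean position of $y^*$ in a uniformly shuffled
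list of $\{0,1\}^K$. Bellman elimination thus does no better than blind
enumeration of the critical decisions. The bound is attained
(Appendix~\ref{sec:extra}). We do not claim the extra $1/2$ as an improvement,
since the original induction also yields it.

\section{The Limitation with Universal Value Functions}\label{sec:universal}

HER \citep{andrychowicz2017} seeks more feedback by treating the visited states
as additional goals. We again use the formalization of
\citet{pinon2025barriers}.

\subsection{The Algorithm: Hindsight Experience Replay}

\begin{definition}\label{def:universal}
The \emph{states} of an instance are the strings of length at most $n$ and two
terminal states, $\True$ and $\False$. Action $b\in\{0,1\}$ leads from a string
$z$ to $D(z,b)=zb$ if $\abs{z}<n$. If $\abs{z}=n$, then $D(z,b)$ is $\True$ when
$z$ is a solution and $\False$ otherwise.

A \emph{universal value function} assigns, for each instance, a value
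$v(s,s')\in\{0,1\}$ to each pair of states, with $v(s,s)=1$ and
$v(\False,\True)=0$.
\end{definition}

The condition $v(\False,\True)=0$ says that failure is known to be final. It is
implicit in the original proof and cannot be dropped (Appendix~\ref{sec:extra}).

The \emph{HER algorithm} samples a candidate $x$ by
rule~\eqref{eq:policy}, applied to the functions $v(\cdot,\True)$ with
$v\in V^t$, and stops if $x$ is a solution. Otherwise, put $s_i=x_{\leq i}$ for
$i\in[n]$ and $s_{n+1}=\False$. The family $V^{t+1}$ consists of those
$v\in V^t$ for which
\begin{equation}\label{eq:her}
  v(s_i,g)=\max_{b\in\{0,1\}}v(D(s_i,b),g)
  \qquad\text{for all } i\in[n] \text{ and } g\in\{\True,s_{i+1},\ldots,s_{n+1}\}.
\end{equation}

\subsection{Counterexamples}

The following is Theorem~4.6 of \citet{pinon2025barriers}.

\begin{restatable}{theorem}{herthm}\label{thm:her}
Let $p$ be an aggregation as in Theorem~\ref{thm:main}, and let
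$V,V_1,\ldots,V_K$ be finite families of universal value functions. Suppose that
(1)--(5) hold for the functions $v(\cdot,\True)$, and that every $v\in V$
satisfies the following on $p$:
\begin{enumerate}\setcounter{enumi}{5}
  \item For strings with $1\leq\abs{z}\leq\abs{z'}\leq n$, we have $v(z,z')=1$
  exactly when $z$ is a prefix of $z'$.
  \item We have $v(s,\False)=1$ whenever $\False$ is reachable from $s$.
\end{enumerate}
Then the HER algorithm, run on $p$ from $V^0=V$, samples at least $(2^K+1)/2$
candidates in expectation.
\end{restatable}

The reason is that every equation added by hindsight reads $1=1$; see
Appendix~\ref{sec:proofs}.

\section{Discussion}\label{sec:disc}

\paragraph{Summary}
We obtained both lower bounds by counting the wrong sequences that precede the
right one. The evolving distribution over all $2^K$ sequences never has to be
controlled, because the odds between two untried sequences are set by the prior
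for as long as any hypothesis survives.

\paragraph{Limitations}
Like the original proof, ours needs each hypothesis to commit to a single
sequence of critical decisions. It concerns the two idealized algorithms above
and proves nothing about value functions trained by gradient descent.

\paragraph{Conclusion}
The barrier comes from the fact that a failure affects the supporters of only
one sequence. It does not require the right sequence to be the least likely one,
which is the property maintained by the original induction.
Proposition~\ref{prop:q} gives an exponential bound even for a prior that gets
each critical decision right $99\%$ of the time.

\appendix

\section{Proofs of the Main Theorems}\label{sec:proofs}

\mainthm*

\begin{proof}
Call the first $K$ bits of a candidate its \emph{opening}. By (2), every
solution has opening $y^*$. By (3), each factor of $v\in V$ accepts one first
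bit. These $K$ bits form the \emph{guess} of $v$, and (1) gives
\begin{equation}\label{eq:guess}
  v(z)=1\iff z\text{ is a prefix of the guess of }v
  \qquad(1\leq\abs{z}\leq K).
\end{equation}
The number of hypotheses in $V$ with guess $y$ is
$w_y=\prod_k\abs{\{u\in V_k:u(y_k;p_k)=1\}}$. By (4), $y^*$ minimizes each
factor, so $w_y\geq w_{y^*}$. Equation~\eqref{eq:guess} has two consequences.

\smallskip\noindent
(a) \emph{The opening at loop $t$ is distributed as the guess of a uniformly
random member of $V^t$, and is uniform if $V^t$ is empty.} Indeed, for
$\abs{z}<K$, the ratio~\eqref{eq:policy} is the conditional probability that
this random guess continues with $b$, given that it begins with $z$.

\smallskip\noindent
(b) \emph{A failed candidate $x$ removes only hypotheses that guessed its
opening.} Any other $v$ vanishes on $x_{\leq K}$, hence by (5) on all longer
prefixes of $x$, including $x$. So a prefix of $x$ with value $1$ is a proper
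prefix of the guess of $v$, and has a child with value $1$. A prefix with value
$0$ has only children with value $0$, by (5). Thus $v$ is kept.

\smallskip
Fix $y\neq y^*$. As long as neither opening has been tried, they keep all their
$w_y\geq w_{y^*}$ hypotheses by (b), so by (a) the next opening is at least as
likely to be $y$ as $y^*$. Summing over the loop at which the first of the two
appears,
\begin{equation}\label{eq:pair}
  \Pr[y\text{ comes first}]\geq\Pr[y^*\text{ comes first}].
\end{equation}
We may assume that $T<\infty$ almost surely, since otherwise $\E[T]=\infty$.
Then $y^*$ is tried, so the two sides add up to $1$ and the left one is at least
$1/2$. Every opening tried takes a loop of its own, hence
\[
  \E[T]\geq 1+\sum_{y\neq y^*}\Pr[y\text{ is tried before }y^*]
  \geq 1+\frac{2^K-1}{2}.\qedhere
\]
\end{proof}

\herthm*

\begin{proof}
On a failed trajectory, (6) and (7) give $v(s_i,s_j)=1$ for all
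$1\leq i\leq j\leq n+1$. For $g=s_j$ with $j>i$, both sides of~\eqref{eq:her}
therefore equal $1$, because $s_{i+1}$ is one of the states $D(s_i,b)$. For
$g=\True$, the equations with $i<n$ are the Bellman equations of
$v(\cdot,\True)$, and the one with $i=n$ reads $v(x,\True)=0$. The HER algorithm
is thus Algorithm~\ref{alg:bellman} run on the functions $v(\cdot,\True)$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Further Results on the Assumptions}\label{sec:extra}

We first relax assumption (4).

\begin{proposition}\label{prop:q}
Let $q\in[1/2,1)$. If $1/2$ is replaced by $q$ in assumption (4), then
Theorems~\ref{thm:main} and~\ref{thm:her} hold with the bound $(1+q^{-K})/2$.
\end{proposition}

\begin{proof}
Put $r=(1-q)/q\leq1$, and let $d(y)$ be the number of bits in which $y$ and
$y^*$ differ. Comparing factors now gives $w_y\geq r^{d(y)}w_{y^*}$, so
\eqref{eq:pair} holds with its right side multiplied by $r^{d(y)}$. Hence $y$
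comes first with probability at least $r^{d(y)}/(1+r^{d(y)})\geq r^{d(y)}/2$.
The bound follows from $\sum_{y\neq y^*}r^{d(y)}=(1+r)^K-1=q^{-K}-1$. The
reduction for HER does not use (4).
\end{proof}

The next three examples show that the bound of Theorem~\ref{thm:main} is exact,
and that the two conventions we made explicit are needed. In all of them, the
only clause of $p_k$ is its first variable, so the solutions of $p$ are the
candidates with opening $1^K$. For a string $a$, let $f_a$ be the monotonic
value function that accepts exactly the prefixes of $a$.

\paragraph{The bound is attained}
Let each $p_k$ have one variable and let $V_k=\{f_0,f_1\}$. Then
$V=\{f_y:y\in\{0,1\}^K\}$, and a failed candidate $x$ removes exactly $f_x$. The
algorithm samples $\{0,1\}^K$ uniformly without replacement, so
$\E[T]=(2^K+1)/2$.

\paragraph{Equal products must not be merged}
Let each $p_k$ have four variables, and take
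\[
  I_k=(k,\,K+3k-2,\,K+3k-1,\,K+3k),\qquad
  V_k=\{f_{0a},\,f_{1a0}:a\in\{0,1\}^2\}.
\]
Assumptions (2)--(5) hold. The tuples with guess $1^K$ give the $4^K$ distinct
products $f_{1^Ka_10\cdots a_K0}$. A tuple whose guess $y$ has its first zero at
position $j$ gives $f_{ya_10\cdots a_{j-1}0a_j}$, whatever $a_{j+1},\ldots,a_K$
are. So there are only $\sum_{j=1}^K2^{K-j}4^j<2\cdot4^K$ distinct products with
a wrong guess.

Suppose that each distinct product is counted once. Facts (a) and (b) do not
depend on multiplicities. By (b), the $4^K$ hypotheses with guess $1^K$ are
never removed, and by (a) every loop then succeeds with probability more than
$1/3$. Thus $\E[T]\leq3$, which is less than $2^{K-1}$ for $K\geq3$.

\paragraph{Failure must be known to be final}
In the first example, extend each $f_y$ to a function $v_y$ on pairs of states.
Set $v_y(z,\True)=f_y(z)$ for nonempty strings $z$, set $v_y(\False,\True)=1$ if
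$y\neq1^K$, and use true reachability everywhere else. Assumptions (1)--(7)
hold, and only the last condition of Definition~\ref{def:universal} is violated.
After a first failure $x$, the equations~\eqref{eq:her} leave exactly $v_x$ and
$v_{1^K}$, and neither is removed later. Each further loop succeeds with
probability $1/2$, so again $\E[T]\leq3$.

\end{document}
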